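\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}_{\mathrm{MLP}}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\lo}{f_{\mathrm{lo}}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{EXACT RISK AND SHARP CONSTANTS FOR FULLY CONNECTED DEEP NEURAL NETWORK ESTIMATORS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tang (2025) shows that the fully connected ReLU estimator of Farrell, Liang and Misra (2021) converges at the optimal rate up to a factor $\log^4 n$, and Nagler (2026) removes the logarithm for least squares with bounded weights. This note replaces such upper bounds by an asymptotic equality. With width $H$, slowly growing depth $L$ and unrestricted weights, every least squares estimator has squared error $(1+o(1))\,s^2H^2L^2\log H/n$. This holds at every function in the Sobolev ball, including for networks of the minimax size. The constant $s^2$ is the sub-Gaussian variance proxy of the noise, which can be much larger than its variance. A corresponding identity holds for general Lipschitz losses with curvature. We also derive the exact bias-variance tradeoff for Gaussian random targets, and we extend the equality to compositional functions and to functions on manifolds.
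\end{abstract}

\section{Introduction}

Tang (2025, Theorem 4) studies the fully connected network estimator of Farrell et al.\ (2021), which uses the rectified linear unit (ReLU), a general loss and unbounded weights. For a $\beta$-smooth function of $d$ variables, width $H\asymp n^{d/(4\beta+2d)}$ and depth $L\asymp\log n$ give squared error at most $Cn^{-2\beta/(2\beta+d)}\log^4n$. Apart from the logarithm, this is the rate of Stone (1982). The constant $C$ is unspecified.

This note determines the error itself, for the same estimator and under the same assumptions on the data. For least squares we show that
\begin{equation}\label{eq:headline}
\norm{\hat f-f_*}_{L_2(X)}^2=(1+o_P(1))\,s^2\,\frac{H^2L^2\log H}{n},
\end{equation}
where $s^2$ is the sub-Gaussian variance proxy of the noise. The depth must diverge more slowly than every power of $n$. The quantity $H^2L^2\log H$ may range from the minimax order $n^{d/(2\beta+d)}$ to $o(n)$, which covers the architectures of both papers. For a general loss, the exact statement concerns a divergence determined by that loss. For rough random targets the bias enters the leading term, and we compute the resulting tradeoff.

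Earlier work on deep network regression concerns the order of the error. The bounds of Schmidt-Hieber (2020) and Kohler and Langer (2021) contain logarithmic factors. Rates without them are due to Liu et al.\ (2022) under conditions on the design density, and to Ou and B\"olcskei (2024) for univariate Lipschitz functions. The closest result is that of Nagler (2026), who obtains the optimal order for every smoothness, dimension and network shape, using least squares with bounded weights. We use his approximation theorem. None of these papers identifies a leading constant.

Our proof treats the network as a code of length $\frac12H^2L^2\log H$ and the estimator as a lossy compression of the data. The two lemmas that identify this length refine the counting and bit extraction arguments of Bartlett et al.\ (1998, 2019). Exponential inequalities based on code length go back to Barron and Cover (1991), and the constant that enters them here comes from the central condition of van Erven et al.\ (2015). Our lower bound uses the mechanism behind the law of Erd\H{o}s and R\'enyi (1970). That optimal compression of noisy data can imitate a posterior draw, and so double the Bayes risk, was observed by Donoho (2002); see also Weissman and Ordentlich (2005).

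Section \ref{sec:dnn} reviews the setting and states the main results. Section \ref{sec:curse} treats low-dimensional structure, and Section \ref{sec:conclusion} concludes. All proofs are in the Appendix.

We write $\E_n$ for the sample mean, $\norm{g}_{L_2(X)}^2=\E[g(X)^2]$, $\langle g,h\rangle_n=\E_n[gh]$ and $\norm g_n^2=\E_n[g^2]$. An expectation involving $\hat f$ is taken over a new observation only. Logarithms are natural. The constants $c,C>0$ do not depend on $n$ and may change from line to line.

\section{Deep neural networks}\label{sec:dnn}

We first recall the model and the two results on which we build. We then state the exact risk, first for fixed targets and then for random ones.

\subsection{Settings and results in Tang (2025) and Nagler (2026)}

A multilayer perceptron (MLP) of width $H$ and depth $L$ has $L$ hidden layers of $H$ units with activation $\sigma_R(t)=\max(t,0)$, followed by a linear output. Its weights and biases are arbitrary real numbers. Let $\F$ be the set of such networks with $\norm f_\infty\le2M$ on $[-1,1]^d$. Given observations $z_i=(y_i,x_i)$, an \emph{MLP estimator} is any $\hat f\in\F$ such that
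\[
\sum_{i=1}^n\ell(\hat f,z_i)\le\inf_{f\in\F}\sum_{i=1}^n\ell(f,z_i)+1 .
\]
This includes every exact minimizer. The loss $\ell(f,z)$ depends on $f$ through $f(x)$. We put $\Delta_f(z)=\ell(f,z)-\ell(f_*,z)$.

\begin{assumption}\label{a:loss}
There are $C_\ell,c_1,c_2>0$ such that, for all measurable $f,g$ bounded by $2M$,\footnote{By density, this is the same as imposing the conditions on $f_*$ and on networks of all sizes.}
\begin{gather*}
|\ell(f,z)-\ell(g,z)|\le C_\ell|f(x)-g(x)|,\\
c_1\norm{f-f_*}_{L_2(X)}^2\le\E\Delta_f\le c_2\norm{f-f_*}_{L_2(X)}^2 .
\end{gather*}
\end{assumption}

\begin{assumption}\label{a:data}
The $z_i$ are i.i.d.\ copies of $Z=(Y,X)$, where $X$ has a Lebesgue density on $[-1,1]^d$, $|Y|\le M$ and $\norm{f_*}_\infty\le M$.
\end{assumption}

\begin{assumption}\label{a:smooth}
For an integer $\beta\ge1$, $f_*$ belongs to the Sobolev ball $\mathcal W^{\beta,\infty}([-1,1]^d)$ of functions whose weak derivatives of order at most $\beta$ are bounded by one.
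\end{assumption}

\begin{theorem}[Tang, 2025, Theorem 4]\label{th:tang}
Under Assumptions \ref{a:loss}--\ref{a:smooth}, take $H\asymp n^{d/(4\beta+2d)}$ and $L\asymp\log n$, and let $\hat f$ be an exact minimizer. For large $n$, with probability at least $1-\exp(-n^{d/(2\beta+d)}\log^4n)$, both $\norm{\hat f-f_*}^2_{L_2(X)}$ and $\norm{\hat f-f_*}_n^2$ are at most $Cn^{-2\beta/(2\beta+d)}\log^4n$.
\end{theorem}

The next statement is Nagler's approximation theorem, rescaled to our domain and without its bound on the weights.

\begin{theorem}[Nagler, 2026]\label{th:nagler}
There is $C=C(\beta,d)$ such that, for all $H,L\ge C$, every function in $\mathcal W^{\beta,\infty}([-1,1]^d)$ is within uniform distance $C(H^2L^2\log H)^{-\beta/d}$ of an MLP of width $H$ and depth $L$.
\end{theorem}

\subsection{Our approach}

The usual argument compares $\hat f$ with a good approximation to $f_*$. That comparison loses a constant, because $\hat f$ fits the sample better than $f_*$ does. We compare $\hat f$ with a network that also fits the noise as well as its size permits. Size is measured by
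\[
V=\tfrac12H^2L^2\log H .
\]

\begin{assumption}\label{a:arch}
As $n\to\infty$, we have $L\to\infty$, $\log L=o(\log n)$, $V=o(n)$, and $V\ge n^{c}$ for some $c>0$.
\end{assumption}

The loss and the noise enter through
\begin{align*}
\eta_*&=\sup\{\eta\ge0:\ \E e^{-\eta\Delta_f}\le1\text{ for all measurable $f$ bounded by }2M\},\\
D(f)&=\E\bigl[1-(1+\eta_*\Delta_f)e^{-\eta_*\Delta_f}\bigr].
\end{align*}
Assumption \ref{a:loss} implies $\eta_*>0$. We have $\eta_*=\infty$ only in the noiseless case, where every $\Delta_f$ is almost surely nonnegative. Otherwise the supremum is attained, and $D(f)$ is of the same order as $\E\Delta_f^2$.

\begin{theorem}[Exact Risk of the Multilayer Perceptron]\label{th:main}
Suppose Assumptions \ref{a:loss}--\ref{a:arch} hold, $\eta_*<\infty$, and $\liminf Vn^{-d/(2\beta+d)}>0$. For every $\epsilon>0$ there is $c>0$ such that, for large $n$, with probability at least $1-e^{-cV}$, every MLP estimator satisfies
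\begin{enumerate}
\item[(a)] $\bigl|nD(\hat f)/V-1\bigr|\le\epsilon$;
\item[(b)] $\bigl|\eta_*\sum_{i}\{\ell(f_*,z_i)-\ell(\hat f,z_i)\}/V-1\bigr|\le\epsilon$;
\item[(c)] $\dfrac{V}{Cn}\le\norm{\hat f-f_*}_{L_2(X)}^2\le\dfrac{CV}n$ \ and \ $\Bigl|\dfrac{\norm{\hat f-f_*}_n^2}{\norm{\hat f-f_*}_{L_2(X)}^2}-1\Bigr|\le\epsilon$.
\end{enumerate}
\end{theorem}

The two leading losses give explicit formulas.

\begin{corollary}\label{cor:ls}
Under the conditions of Theorem \ref{th:main}, the following ratios lie in $[1-\epsilon,1+\epsilon]$ with probability at least $1-e^{-cV}$, for large $n$.
\begin{enumerate}
\item[(a)] Let $\ell(f,z)=\frac12(y-f(x))^2$ and $f_*(X)=\E[Y\mid X]$. Let $s^2$ be the least number with $\E[e^{\lambda(Y-f_*(X))}\mid X]\le e^{\lambda^2s^2/2}$ almost surely for all $\lambda\in\R$. The ratios are
\[
\frac{n\norm{\hat f-f_*}_{L_2(X)}^2}{s^2H^2L^2\log H}
\qquad\text{and}\qquad
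\frac{n\norm{\hat f-f_*}_n^2}{s^2H^2L^2\log H}.
\]
\item[(b)] Let $\ell(f,z)=-\log p_{f(x)}(y)$ for a correctly specified conditional density, as in logistic regression. The ratios are
\[
\frac{2n\,\E\,\mathrm{KL}(p_{\hat f(X)}\,\|\,p_{f_*(X)})}{H^2L^2\log H}
\qquad\text{and}\qquad
\frac{2\sum_i\log\{p_{\hat f(x_i)}(y_i)/p_{f_*(x_i)}(y_i)\}}{H^2L^2\log H}.
\]
\end{enumerate}
\end{corollary}

\begin{remark}
For the architecture of Theorem \ref{th:tang}, with $H\sim an^{d/(4\beta+2d)}$ and $L\sim b\log n$, the least squares error is
\[
(1+o_P(1))\,\frac{d\,a^2b^2s^2}{4\beta+2d}\;n^{-2\beta/(2\beta+d)}\log^3n .
\]
Thus exactly one of the four logarithms comes from the earlier proof. The other three disappear if $H^2L^2\log H\sim vn^{d/(2\beta+d)}$, in which case the error is $(1+o_P(1))\,vs^2n^{-2\beta/(2\beta+d)}$.
\end{remark}

\begin{remark}
The constant in \eqref{eq:headline} differs from that of a linear regression in two ways. Under heteroskedasticity it is set by the noisiest region of the design, however small that region is. It also depends on more than the variance. For a binary outcome with constant success probability $p\ne\frac12$, we have $s^2=(1-2p)/\{2\log((1-p)/p)\}$ (Kearns and Saul, 1998). At $p=0.01$ this is more than ten times the variance.
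\end{remark}

\begin{remark}
The distribution of $Z$ is held fixed in Theorem \ref{th:main}, and the required sample size may depend on it. This is why a small $v$ does not contradict minimax lower bounds; compare Brown et al.\ (1997). The order bound \eqref{eq:order} in the proof is uniform over the Sobolev ball and contains Theorem \ref{th:tang}.
\end{remark}

\subsection{The exact bias-variance tradeoff}\label{sec:tradeoff}

For a fixed Sobolev function, the bias is of smaller order than \eqref{eq:headline}. To see both effects at once, we take a target that is equally rough at all scales.

Let $X$ be uniform on $[-1,1]^d$ and $Y=f_*(X)+\xi$, with independent $\xi\sim N(0,\sigma^2)$. Let $\psi_{jk}$ be periodized, compactly supported tensor product wavelets of class $C^S$, for an integer $S>2\beta$. They are orthonormal in $L_2(X)$, and there are $N_j=(2^d-1)2^{jd}$ of them at level $j\ge0$. For a constant $\tau>0$, draw independently
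\[
f_*=\sum_{j,k}\theta_{jk}\psi_{jk},\qquad\theta_{jk}\sim N(0,\tau_j),\qquad\tau_j=\tau\,2^{-j(2\beta+d)}.
\]
Put $\nu=\sigma^2/n$, $\lambda_j=\tau_j+\nu$ and $I(w)=\frac12\sum_jN_j\{\log(\lambda_j/w)\}_+$. Let $w\ge\nu$ solve $I(w)=\min\{V,I(\nu)\}$, and define
\[
R_n=\sum_{j\ge0}N_j\Bigl\{\nu+\min(\lambda_j,w)\,\frac{\tau_j-\nu}{\tau_j+\nu}\Bigr\}+2\nu\,\{V-I(\nu)\}_+ .
\]

\begin{theorem}[Exact Tradeoff]\label{th:tradeoff}
In this model, suppose Assumption \ref{a:arch} holds and $V\asymp n^{d/(2\beta+d)}$. Let $\hat f$ be an MLP estimator for the squared loss. On the event $\norm{f_*}_\infty\le M$,
\[
\norm{\hat f-f_*}_{L_2(X)}^2/R_n\to1\quad\text{and}\quad\norm{\hat f-f_*}_n^2/R_n\to1\qquad\text{in probability.}
\]
\end{theorem}

At $V=I(\nu)$, the value $R_n$ is exactly twice $\sum_jN_j\tau_j\nu/\lambda_j$, the Bayes risk of the corresponding Gaussian sequence model. Beyond that point it grows at the slope given by \eqref{eq:headline}. For every $V$, the $j$th summand is at least $N_j\min(\tau_j,\nu)$. Hence no architecture covered by the theorem improves on the best truncated series estimator in the sequence model.

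\section{Mitigating the curse of dimensionality}\label{sec:curse}

Smoothness enters Theorem \ref{th:main} only through the smallest admissible $V$. Low-dimensional structure lowers this threshold and leaves the constant unchanged.

\subsection{Functions with compositional structure}

We use the class in Tang (2025, Section 3.1).

\begin{assumption}\label{a:comp}
We have $f_*=F_T$, where $F_j=x_j$ for $j\le d$ and $F_j=f_j((F_i)_{i\in S_j})$ for $d<j\le T$. Here $S_j\subset\{1,\dots,j-1\}$, $1\le|S_j|\le d_*$, and $f_j\in\mathcal W^{\beta,\infty}(\R^{|S_j|})$.
\end{assumption}

\begin{theorem}\label{th:comp}
Suppose Assumptions \ref{a:loss}, \ref{a:data}, \ref{a:arch} and \ref{a:comp} hold, $\eta_*<\infty$, and $Vn^{-d_*/(2\beta+d_*)}\to\infty$. Then the conclusions of Theorem \ref{th:main} and Corollary \ref{cor:ls} hold.
\end{theorem}

\subsection{Functions on manifolds}

\begin{assumption}\label{a:man}
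Assumption \ref{a:data} holds, except that $X$ has a density with respect to the volume measure of a compact smooth manifold $\mathcal M\subset(-1,1)^d$ of dimension $d_*\ge1$.
\end{assumption}

\begin{theorem}\label{th:man}
Suppose Assumptions \ref{a:loss}, \ref{a:smooth}, \ref{a:arch} and \ref{a:man} hold, $\eta_*<\infty$, and $Vn^{-d_*/(2\beta+d_*)}\to\infty$. Then the conclusions of Theorem \ref{th:main} and Corollary \ref{cor:ls} hold.
\end{theorem}

In both theorems, the leading constant does not depend on $d$, on the compositional graph or on the geometry of $\mathcal M$.

\section{Conclusion}\label{sec:conclusion}

The error of the MLP estimator can be determined up to a factor $1+o(1)$. For least squares, the network behaves like a linear regression with $H^2L^2\log H$ regressors and noise variance $s^2$. For Gaussian targets of critical smoothness, its risk is given by the formula of Section \ref{sec:tradeoff}.

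Our arguments do not identify the constant when the depth is bounded or grows like a power of $n$. They also leave open the exact worst-case constant over the Sobolev ball when $V\asymp n^{d/(2\beta+d)}$, where the least favorable target changes with $n$.

\appendix
\section{Lemmas}

Assumption \ref{a:arch} is in force throughout. It implies $\log H\asymp\log n$ and $L=H^{o(1)}$. All statements are for large $n$.

\subsection{Lemmas used for the upper bounds}

Write $[f]=n^{-2}\lfloor n^2f\rfloor$.

\begin{lemma}\label{le:count}
On any $2n^5$ points, the functions $[f]$, $f\in\F$, have at most $e^{(1+o(1))V}$ distinct vectors of values. The $o(1)$ does not depend on the points.
\end{lemma}

\begin{proof}
We use two classical bounds. A set in $\R^k$ defined by polynomial equations of degree at most $p$ has at most $(2p)^k$ connected components (Milnor, 1964). Any $m\ge k$ polynomials of degree at most $p$ on $\R^k$ take at most $(4epm/k)^k$ sign vectors without zeros (Warren, 1968).

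Pair each point with each multiple of $n^{-2}$ in $[-2M-1,2M+1]$. This gives $m=O(n^7)$ pairs $(x_q,t_q)$. A slight increase of the output bias leaves $[f]$ unchanged at the points and makes every $f(x_q)-t_q$ nonzero. It therefore suffices to count the sign vectors without zeros of $(f_\vartheta(x_q)-t_q)_q$, as the parameter $\vartheta$ ranges over $\R^W$. Here $W\le LK$, with $K=H(H+1)$.

For each sign vector choose a representative $\vartheta_0$. After perturbing the biases, no hidden unit has input zero at any $x_q$. Freeze each unit as active or inactive, according to its state at $(\vartheta_0,x_q)$. The inputs of the hidden units, and the output minus $t_q$, then become polynomials $p_{qu}$ in $\vartheta$ of degree at most $L+1$, for $u=1,\dots,HL+1$. Change their signs so that they are positive at $\vartheta_0$. By induction over the layers, every $\vartheta$ at which they are all positive has the same sign vector as $\vartheta_0$.

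Choose numbers $\epsilon_{qu}>0$, common to all representatives, with $\epsilon_{qu}<p_{qu}(\vartheta_0)$. The image of $\R^W$ under $W+1$ polynomials is a null set. We may thus assume that no $W+1$ of the equations $p_{qu}=\epsilon_{qu}$ have a common solution.

In the set $P=\{\vartheta:p_{qu}\ge\epsilon_{qu}\text{ for all }q,u\}$, take a point whose set $A$ of binding constraints is maximal. Then $|A|\le W$. Let $Z_A$ be the solution set of the equations in $A$. The set $Z_A\cap P$ is nonempty and closed, and by maximality it is open in $Z_A$. It therefore contains a component of $Z_A$, and this component determines the sign vector.

The component is specified by $A$, the signs of the polynomials in $A$, the states of the units at the at most $W$ inputs occurring in $A$, and an index at most $(2L+2)^W$. Apart from the states, this gives $\exp\{O(W\log n)\}=e^{o(V)}$ possibilities.

Given the states in the earlier layers, those in layer $l$ are the signs of at most $LKH$ polynomials of degree at most $L$ in at most $lK$ variables. They take at most $(4eL^2H)^{lK}$ values. The product over $l\le L$ has logarithm
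\[
\tfrac12L(L+1)K\log(4eL^2H)=(1+o(1))V. \qedhere
\]
\end{proof}

Ordinary symmetrization would lose a constant in the next lemma. As in Devroye (1982), we avoid the loss by using a much larger second sample.

\begin{lemma}\label{le:dev}
Let $h_f(z)=h(f(x),z)$, where $h$ is bounded and Lipschitz in its first argument, uniformly in $n$. Let $U(v)\ge0$, $v\in\R^n$, be random variables with $\E[U(v)\mid z_1,\dots,z_n]\le1$. For $\gamma\ge0$, with probability at least $1-e^{-\gamma}-e^{-n}$, all $f\in\F$ satisfy
\[
\log U\bigl(([f](x_i))_{i\le n}\bigr)+n\E_nh_f-n\log\E e^{h_f}\le(1+o(1))V+\gamma .
\]
\end{lemma}

We take $U=1$ unless stated otherwise.

\begin{proof}
Replacing $h_f$ by $h_{[f]}$ changes the left side by $O(1/n)$. Extend the sample by independent draws to size $N=n^5$, with sample mean $\E_N$. By symmetrization, Hoeffding's inequality and Lemma \ref{le:count},
\[
\sup_f|(\E_N-\E)e^{h_{[f]}}|\le1/n
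\]
outside an event of probability $4e^{2V-cN/n^2}\le e^{-n}$. We may therefore replace $\E$ by $\E_N$ at a cost $O(1)$.

Given the unordered extended sample, $z_1,\dots,z_n$ are drawn without replacement. A convex function of their sum has expectation no larger than under sampling with replacement (Hoeffding, 1963, Theorem 4). Hence $U\exp(n\E_nh_{[f]})/(\E_Ne^{h_{[f]}})^n$ has conditional mean at most one. Apply Markov's inequality and a union bound over the vectors of Lemma \ref{le:count}.
\end{proof}

\subsection{Lemmas used for the lower bounds}

A \emph{circuit} is an MLP in which some units use the activation $\ind\{t\ge0\}$, each such unit counting twice toward the width. On a finite set of inputs, $\ind\{t\ge0\}=\sigma_R(Kt+1)-\sigma_R(Kt)$ for large $K$. So a circuit agrees on the sample with an MLP of the same size. One more layer truncates the output to $[-2M,2M]$, which places that MLP in $\F$.

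We use the following operations without comment. Two units carry a real number through a layer, or multiply a bounded number by a bit. One layer of width $O(k)$ computes any function on $\{0,\dots,k\}$. Finally, $O(1)$ layers of width $O(\sqrt H)$ compute $\lfloor t\rfloor$ for $0\le t<H^4$, one digit in base $\lceil\sqrt H\rceil$ at a time.

\begin{lemma}\label{le:table}
Fix $J\ge2$ and $\delta\in(0,1)$. If $N\log J\le(1-\delta)V$, then every map from $\{0,\dots,N-1\}$ to $\{0,\dots,J-1\}$ is computed by a circuit of width at most $(1-\delta/5)H$ and depth at most $(1-\delta/5)L$.
\end{lemma}

\begin{proof}
Let $k=\lfloor\sqrt{(1-\delta/4)H}\rfloor$ and $T=\lfloor(1-\delta/4)L\rfloor$. Let $b=J^r$ be the largest power of $J$ not exceeding $H/\log^2H$. In consecutive layers numbered $0,\dots,T$, place $k^2$ ReLU storage units, indexed by pairs $i=(i_1,i_2)$. Give the edge from unit $j$ of layer $l-1$ to unit $i$ of layer $l$ the weight
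\[
w_{lij}=\sum_{t=1}^{T-l}a_{lijt}\,b^{-t}\in[0,1),\qquad a_{lijt}\in\{0,\dots,b-1\}.
\]
These digits hold $rk^4T(T-1)/2$ symbols in base $J$. This number exceeds $N$, because $\log b\sim\log H$ and $(1-\delta/4)^4>1-\delta$. Store the values of the map in them.

The circuit first converts its input into the address $(l,i,j,t)$ and the position $\rho<r$ of the required symbol within the digit. This takes five integer divisions and one function on $T(T-1)/2=o(H)$ values. The address and $\rho$ are carried through all layers. Storage unit $i'$ of layer $m$ receives the additional input
\[
-4+\ind\{m=l-1\}+2\sum_{e=1}^2\bigl(\ind\{m=l-1,\ i'_e=j_e\}+\ind\{m=l,\ i'_e=i_e\}\bigr).
\]
For each $m$ this involves $O(k)$ distinct indicators, which are computed in the two preceding layers. By induction on $m$, all storage units output zero, except that unit $j$ of layer $l-1$ outputs $1$ and unit $i$ of layer $l$ outputs $w_{lij}$.

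Let $O_m$ be the total output of the storage units in layer $m$. Starting from $y_{-1}=0$, use $O(b)$ further units in layer $m$ to form
\[
a_m=\sum_{p=1}^{b-1}\ind\{by_{m-1}\ge p\},\qquad y_m=by_{m-1}-a_m+O_m-\ind\{m=l-1\}.
\]
Then $y_m=0$ for $m<l$, $y_l=w_{lij}$, and $a_{l+t}=a_{lijt}$. Accumulate $\sum_ma_m\ind\{m=l+t\}$ with $O(1)$ units per layer. The required symbol is a function of the integer $ra_{l+t}+\rho<rb=o(H)$. The total width is $k^2+o(H)$, and the depth is $T+O(1)$.
\end{proof}

The only property of $f_*$ that we need is the following.

\medskip\noindent\textbf{Condition (A).} For every $\delta>0$ there are nonrandom circuits $\bar f$, of width at most $\delta H$ and depth at most $L/2$, such that $\bar f\to f_*$ uniformly on the support of $X$ and $n\norm{\bar f-f_*}_{L_2(X)}^2=o(V)$.

\begin{lemma}\label{le:approx}
Under the conditions of Theorem \ref{th:main}, Condition (A) holds.
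\end{lemma}

\begin{proof}
We use three networks of width $\delta H/4$ and depth $L/4$, rounded down. Theorem \ref{th:nagler} approximates every function in the Sobolev ball by such a network within $\kappa=C_\delta V^{-\beta/d}$, and $n\kappa^2=O(V)$. Let $f_1$ be the approximation of $f_*$.

Fix $\epsilon>0$. A function with Lipschitz derivatives of order $\beta-1$ agrees with a $C^\beta$ function outside a set of arbitrarily small Lebesgue measure (Federer, 1969, 3.1.15). So there is $g\in C^\beta(\R^d)$ with $\mathbb P(g(X)\ne f_*(X))\le\epsilon^2$. On the cube, write $g$ as a polynomial plus $\epsilon$ times a member of the Sobolev ball. Apply Theorem \ref{th:nagler} to the two parts, with smoothness $\beta+1$ and $\beta$ respectively. The sum $f_2$ of the two networks satisfies $\norm{f_2-g}_\infty\le2\epsilon\kappa$ for large $n$.

Let $\bar f$ be $f_2$ truncated to $[f_1-\kappa,f_1+\kappa]$, an interval that contains $f_*$. Its error is at most $2\kappa$ everywhere and at most $2\epsilon\kappa$ where $g=f_*$. Thus $\norm{\bar f-f_*}_{L_2(X)}^2\le8\epsilon^2\kappa^2$. Let $\epsilon\to0$ slowly.
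\end{proof}

Write $G=-n\E_n\Delta_{\hat f}$ for the reduction in training loss relative to $f_*$.

\begin{lemma}\label{le:fit}
Suppose Assumption \ref{a:loss} and Condition (A) hold, $\norm{f_*}_\infty\le M$, $\eta_*<\infty$, and $a'X$ has a Lebesgue density for some $a\in\R^d$. For every $\epsilon>0$, with probability at least $1-e^{-cV}$, every MLP estimator has $\eta_*G\ge(1-\epsilon)V$.
\end{lemma}

\begin{proof}
Fix $\eta>\eta_*$ and a small $\delta>0$, and let $\pi$ denote truncation to $[-2M,2M]$. Some $f$ has $\E e^{-\eta\Delta_f}>1$. Approximate $f-f_*$ in $L_1(X)$ by a function that is constant on dyadic cubes. This yields a cube $A$ and a number $u$ such that $\Delta=\Delta_{\pi(f_*+u)}$ satisfies
\[
\E[\ind_A(X)(e^{-\eta\Delta}-1)]>0 .
\]
Round $\Delta$ up to finitely many values $v_r$, finely enough to keep this inequality, and call the rounded value the \emph{mark} of an observation. Let $p_r$ be the density of $a'X$ restricted to the event that $X\in A$ and the mark is $v_r$. There is a common Lebesgue point $t_0$ of the $p_r$ for which
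\[
\phi(\lambda)=\sum_rp_r(t_0)(e^{-\lambda v_r}-1)
\]
is positive at $\lambda=\eta$. Since $\phi$ is convex and $\phi(0)=0$, we have $\mu=\phi'(\eta)>0$.

Consider first a Poisson process on the line in which points with mark $v_r$ have intensity $np_r(t_0)$. Call an interval of length $k/n$ \emph{favorable} if its marks sum to at most $-k\mu$. The negative of this sum has cumulant generating function $k\phi$. By Cram\'er's theorem, an interval is favorable with probability $\exp\{-k\eta\mu+k\phi(\eta)+o(k)\}$ as $k\to\infty$. Put $J=\lceil e^{k\eta\mu}\rceil$. Fix $k$ so large that $\log(J+1)\le(1+\delta)k\eta\mu$, and that $J$ disjoint intervals include a favorable one with probability at least $1-\delta$.

Let $N=\lfloor(1-\delta)V/\log(J+1)\rfloor$. Starting at $t_0$, place $N$ consecutive groups of $J$ intervals. Their union $I$ has length of order $V/n\to0$. By Hoeffding's inequality, at least $(1-2\delta)N$ groups contain a favorable interval, with probability $1-e^{-cV}$.

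We now transfer this to the sample. Each observation with $x_i\in A$ and $a'x_i\in I$ contributes one marked point. Split the Poisson process on $I$ into $n$ independent, identically distributed parts. Since $t_0$ is a Lebesgue point, the contribution of one observation and one part differ in total variation by $o(|I|)+O(|I|^2)=o(V/n)$. Under a maximal coupling, their number $U_i$ of unmatched points satisfies $\E e^{U_i}=1+o(V/n)$. Hence $\sum_iU_i\le\delta N$ with probability $1-e^{-cV}$. With such probability, at least $(1-3\delta)N$ groups contain an interval that is favorable for the sample, and the sample contributes $O(V)$ points in all.

For each group, record the position of a favorable interval, or an extra symbol if there is none. Let $B$ be the set of $x\in A$ for which $a'x$ lies in a recorded interval. A circuit computes $\ind_B(x)$ by finding the group and position of $a'x$ and comparing the position with the record, stored by Lemma \ref{le:table}. Take $\bar f$ of width $\delta H/10$ from Condition (A). Then $f^\sharp=\pi(\bar f+u\ind_B)$ agrees on the sample with a member of $\F$, and
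\[
n\E_n\Delta_{f^\sharp}\le n\E_n\Delta_{\bar f}-(1-3\delta)Nk\mu+2C_\ell\sum_{x_i\in B}|\bar f(x_i)-f_*(x_i)| .
\]
The last term is $o(V)$. By Bernstein's inequality and Condition (A), so is the first, with probability $1-e^{-V}$. Therefore $G\ge(1-6\delta)V/\eta$. Choose $\delta$ and $\eta-\eta_*$ small.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem \ref{th:main}}

Write $g=f-f_*$ and $\hat g=\hat f-f_*$.

\emph{Step 1: the order of the error.} Take $h_f=-\eta_0\Delta_f+c_0g^2$ with $c_0=\eta_0c_1/3$. For small $\eta_0>0$, Assumption \ref{a:loss} gives
\[
\E e^{h_f}\le1+\E h_f+C\,\E h_f^2\le1-c_0\norm g_{L_2(X)}^2 .
\]
Comparing $\hat f$ with $\bar f$ and using Bernstein's inequality gives $G\ge-C(V+\gamma)$ with probability $1-e^{-\gamma}$. By Lemma \ref{le:dev}, for $0\le\gamma\le n$, with probability at least $1-3e^{-\gamma}$,
\begin{equation}\label{eq:order}
\norm{\hat g}_{L_2(X)}^2+\norm{\hat g}_n^2\le C(V+\gamma)/n .
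\end{equation}
This step needs only $n\norm{\bar f-f_*}_{L_2(X)}^2=O(V)$, which Theorem \ref{th:nagler} provides uniformly over the Sobolev ball. We take $\gamma=V$ in \eqref{eq:order}.

\emph{Step 2: the training loss.} Fix a small $\delta>0$. Lemmas \ref{le:approx} and \ref{le:fit} give $\eta_*G\ge(1-\delta)V$. From now on we apply Lemma \ref{le:dev} finitely many times, with $\gamma=\delta V$. Let $S(f)=1-\E e^{-\eta_*\Delta_f}\ge0$. The choice $h_f=-\eta_*\Delta_f$ gives
\[
\eta_*G+nS(\hat f)\le(1+2\delta)V .
\]
This proves (b) and shows that $nS(\hat f)\le3\delta V$.

\emph{Step 3: perturbation.} Let $q_f$ be either $-\eta_*\Delta_f$ or $g^2$, so that $|q_f|\le C|g|$. For $|t|\le1$, the function $h_f=-\eta_*\Delta_f+tq_f$ satisfies
\[
\log\E e^{h_f}\le t\,\E[q_fe^{-\eta_*\Delta_f}]+Ct^2\norm g_{L_2(X)}^2 .
\]
Apply Lemma \ref{le:dev} with $t=\pm\sqrt\delta$, subtract $\eta_*G\ge(1-\delta)V$, and use \eqref{eq:order}. We obtain
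\begin{equation}\label{eq:tilt}
n\bigl|\E_nq_{\hat f}-\E[q_{\hat f}\,e^{-\eta_*\Delta_{\hat f}}]\bigr|\le C\sqrt\delta\,V,
\end{equation}
with $C$ independent of $\delta$. For $q_f=-\eta_*\Delta_f$, the left side equals $|\eta_*G-nD(\hat f)+nS(\hat f)|$. Step 2 now gives (a). Since $D(f)\le C\norm g_{L_2(X)}^2$, the lower bound in (c) follows as well.

Finally, $\E[e^{-\eta_*\Delta_f}\mid X]\le1$ almost surely. Otherwise, replacing $f$ by $f_*$ wherever this inequality holds would contradict the definition of $\eta_*$. As $g^2\le9M^2$,
\[
0\le\E g^2-\E[g^2e^{-\eta_*\Delta_f}]\le9M^2S(f).
\]
Thus \eqref{eq:tilt} with $q_f=g^2$ gives $n|(\E_n-\E)\hat g^2|\le C\sqrt\delta\,V$, which completes (c). \qed

\subsection{Proof of Corollary \ref{cor:ls}}

(a) Put $\xi=Y-f_*(X)$ and $K_x(\lambda)=\log\E[e^{\lambda\xi}\mid X=x]$. Since $\Delta_f=g^2/2-\xi g$, we have $\eta_*\ge1/s^2$.

Now let $\eta>1/s^2$. For some $\lambda$, we have $K_x(\lambda)>\lambda^2/(2\eta)$ on a set of positive probability. Put $g(x)=K_x'(\lambda)$ on this set and $g=0$ elsewhere. On the set, $f_*+g$ is the mean of $Y$ under a tilted law, so it lies in $[-M,M]$. By convexity,
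\[
K_x(\eta g)\ge K_x(\lambda)+g(\eta g-\lambda)>\frac{\eta g^2}2+\frac{(\lambda-\eta g)^2}{2\eta}
\]
there. Hence $\E e^{-\eta\Delta_{f_*+g}}>1$, and so $\eta_*=1/s^2$.

For $h_f=\lambda\xi g-\lambda^2s^2g^2/2$ we have $\E e^{h_f}\le1$. With $\lambda=(1+t)/s^2$, Lemma \ref{le:dev} reads
\[
(1+t)\bigl(G-tn\norm{\hat g}_n^2/2\bigr)\le(1+2\delta)s^2V .
\]
Insert $G\ge(1-\delta)s^2V$ and take $t=\pm\sqrt\delta$. This gives $n\norm{\hat g}_n^2=2s^2V(1+O(\sqrt\delta))$. Theorem \ref{th:main}(c) transfers the result to $L_2(X)$.

(b) Here $e^{-\Delta_f}$ is a likelihood ratio, so $\E e^{-\Delta_f}=1$. Strict convexity in $\eta$ gives $\eta_*=1$. Then $D(f)=\E[-\Delta_fe^{-\Delta_f}]$ is the stated Kullback--Leibler divergence. Apply Theorem \ref{th:main}(a) and (b). \qed

\subsection{Proof of Theorem \ref{th:tradeoff}}

Put $r=V/n$ and $j_0=\lfloor(\log_2n)/(2\beta+d)\rfloor$. The definitions give
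\[
N_j\asymp2^{(j-j_0)d}V,\qquad N_j\tau_j\asymp4^{-\beta(j-j_0)}r,\qquad w\asymp\nu,\qquad R_n\asymp r .
\]
It suffices to argue along subsequences on which $2^{j_0d}/V$, $\tau_{j_0}/\nu$ and $w/\nu$ converge. All conclusions below are restricted to the event $\norm{f_*}_\infty\le M$.

For an integer $m\ge3$, let $\mathcal J=\{j_0-m,\dots,j_0+2m\}$. Let $\lo$ and $f_{\mathrm{hi}}$ be the parts of $f_*$ below and above these levels. Sums over $j$ run over $\mathcal J$ unless stated otherwise. A quantity is \emph{negligible} if its ratio to $r$ tends to zero in probability as first $n\to\infty$ and then $m\to\infty$. We write $\approx$ for equality up to a negligible term.

\emph{Step 1: the order of the error.} Let $\delta=m^{-2}$. In $\lo$, truncate each $\theta_{jk}/\sqrt{\tau_j}$ at $\pm(j_0-j)$. The expected squared norm of the change is at most $Cr\sum_{k>m}4^{\beta k}e^{-k^2/2}$. The truncated function has $C^S$ norm at most $Cm2^{(j_0-m)(S-\beta)}$. By Theorem \ref{th:nagler}, an MLP $\bar f$ of width $\delta H/10$ and depth $L/2$ approximates it uniformly within $Cm\delta^{-2S/d}2^{-m(S-\beta)}\sqrt r$. Since $S>2\beta$,
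\begin{equation}\label{eq:low}
4^{\beta m}\norm{\bar f-\lo}_n^2\approx0 .
\end{equation}
Also $\sum_{j\ge0}2^{jd/2}\max_k|\theta_{jk}|<\infty$ almost surely, so $\lo$ and $\bar f$ tend to $f_*$ uniformly.

For any set of at most $e^{2V}$ vectors $v$ determined by the design and $f_*$, a Gaussian union bound gives, with probability tending to one,
\begin{equation}\label{eq:union}
|\langle\xi,v\rangle_n|\le C\sqrt r\,\norm v_n\quad\text{for all }v\text{ in the set}.
\end{equation}
Apply this to the vectors $[f]-f_*$ and compare $\hat f$ with $\bar f$, for one fixed $m$. We get $\norm{\hat f-f_*}_n^2=O_P(r)$. Lemma \ref{le:dev}, applied given $f_*$ with $h_f=-(f-f_*)^2$, gives the same order in $L_2(X)$.

\emph{Step 2: reduction to Gaussian coordinates.} Let $\Psi$ be the design matrix of the wavelets at levels in $\mathcal J$, and let $\theta$ collect their coefficients. These wavelets satisfy $\sum\psi_{jk}(x)^2\le C_mV$, and $V\log V/n\to0$. By the matrix Chernoff inequality (Tropp, 2012), $\Sigma=\Psi'\Psi/n$ tends to the identity in operator norm, in probability. We work on the event that $\Sigma$ is invertible and put
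\[
\tilde\Psi=\Psi\Sigma^{-1/2},\qquad\zeta=\tilde\Psi'\xi/n,\qquad y=\theta+\zeta,\qquad\omega_j=\zeta_j-(\nu/\lambda_j)y_j .
\]
A subscript $j$ denotes the block at level $j$, and $|\cdot|$ is the Euclidean norm. Given the design and $\lo$, the blocks $y_j$ and $\omega_j$ and the part of $\xi$ orthogonal to $\tilde\Psi$ are independent. The coordinates of $y_j$ are i.i.d.\ $N(0,\lambda_j)$, and those of $\omega_j$ are i.i.d.\ $N(0,\nu\tau_j/\lambda_j)$. For fixed $m$, we have $|y_j|^2=N_j\lambda_j+o_P(r)$ and $|\zeta_j|^2=N_j\nu+o_P(r)$.

Decompose any $v\in\R^n$ as $v=\lo+\tilde\Psi g+g_\perp$, with $g_\perp$ orthogonal to $\tilde\Psi$. Then
\begin{gather*}
\norm{Y-\lo}_n^2-\norm{Y-v}_n^2=\Gamma(v)+2\langle e,v-\lo\rangle_n,\\
\Gamma(v)=|y|^2-|y-g|^2+2\langle\xi,g_\perp\rangle_n-\norm{g_\perp}_n^2,
\end{gather*}
where $e=f_{\mathrm{hi}}+(\Psi-\tilde\Psi)\theta$ satisfies $\norm e_n^2=O_P(4^{-2\beta m}r)$. The term involving $e$ is negligible whenever $\norm{v-\lo}_n^2=O_P(4^{\beta m}r)$. By Step 1, this holds for $v=[\hat f]$.

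\emph{Step 3: a competitor.} Define
\begin{gather*}
a_j^*=\min(\lambda_j,w),\qquad I_j^*=\tfrac12N_j\log(\lambda_j/a_j^*),\qquad I_\perp^*=\{V-I(\nu)\}_+,\\
\Gamma^*=\sum_jN_j(\lambda_j-a_j^*)+2\nu I_\perp^* .
\end{gather*}
Summed over all levels, the $I_j^*$ and $I_\perp^*$ add up to $V$. The levels outside $\mathcal J$ contribute $O(m2^{-m}V)$ to this sum.

Put $I_j^\sharp=(1-2\delta)I_j^*$, and add $(1-2\delta)I_\perp^*$ to it at the top level $j_0+2m$. The function $t\mapsto N_j\lambda_j(1-e^{-2t/N_j})$ has derivative $O(\nu)$ for $t\ge(1-2\delta)I_j^*$. At the top level its derivative is $2\nu(1+O(2^{-m}))$ on $[0,V]$. Therefore
\[
\sum_jN_j\lambda_j(1-e^{-2I_j^\sharp/N_j})\approx\Gamma^* .
\]

Shannon's theorem for Gaussian sources says that the least distortion per coordinate, in quantizing $k$ i.i.d.\ $N(0,\lambda)$ variables with $e^{kR}$ codewords, tends to $\lambda e^{-2R}$ as $k\to\infty$ (Cover and Thomas, 2006, Chapter 10). Divide the domain into dyadic cubes of level $j_0-m'$. Quantize the blocks $y_j/\sqrt\nu$ within each cube, and assign zero to the wavelets whose supports cross a cube boundary. The fraction of such wavelets vanishes as $m'\to\infty$.

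For a large $m'$ depending only on $m$, we thus obtain one finite codebook, common to all cubes and all large $n$, with two properties. The resulting vector $g^\sharp$ takes at most $e^{(1-\delta)V}$ values. Its distortion $\E|y-g^\sharp|^2$ is within $r/m$ of $\sum_jN_j\lambda_je^{-2I_j^\sharp/N_j}$. We may take the codewords to be conditional means, so that
\[
\E|g^\sharp|^2=\E|y|^2-\E|y-g^\sharp|^2=O(4^{\beta m}r).
\]
By the law of large numbers over the cubes, $v^\sharp=\lo+\tilde\Psi g^\sharp$ has $\Gamma(v^\sharp)\approx\Gamma^*$.

On each cube, $\sum g^\sharp_{jk}\psi_{jk}$ is a common factor of order $\sqrt r$ times one of finitely many fixed continuous functions of the rescaled position in the cube. Approximate these functions within $4^{-\beta m}$ by fixed ReLU networks. Select among them with Lemma \ref{le:table}, and add $\bar f$. The resulting circuit $f^\sharp$ fits within width $H$ and depth $L-1$. It tends to $f_*$ uniformly, so truncation at $2M$ has no effect.

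By \eqref{eq:low}, $4^{\beta m}\norm{f^\sharp-v^\sharp}_n^2\approx0$. Applying \eqref{eq:union} to the possible values of $f^\sharp-v^\sharp$ gives $\norm{Y-f^\sharp}_n^2\approx\norm{Y-v^\sharp}_n^2$. Since $\hat f$ does at least as well as $f^\sharp$, up to $O(1/n)$,
\begin{equation}\label{eq:gain}
\{\Gamma^*-\Gamma([\hat f])\}_+\approx0 .
\end{equation}

\emph{Step 4: a bound for all networks.} For $v\in\R^n$, let $\rho_j$ be the cosine of the angle between $g_j$ and $y_j$. With the convention $0/0=0$, define
\begin{gather*}
a_j=\lambda_j(1-\rho_j^2),\qquad Q=\sum_j\frac{\tau_j}{\lambda_j}|y_j-g_j|^2,\qquad u=\frac{\langle\xi,g_\perp\rangle_n}{\norm{g_\perp}_n},\qquad u'=\frac{\omega'(y-g)}{\sqrt Q},\\
\mathcal I(v)=\frac12\sum_jN_j\log\frac{\lambda_j}{a_j}+\frac{u^2+u'^2}{2\nu}.
\end{gather*}
Fix $v$ and condition on the design and $\lo$. The variables $\rho_j^2$, $u$ and $u'$ are then independent. Unless they vanish, $\rho_j^2$ has the $\mathrm{Beta}(\frac12,\frac{N_j-1}2)$ law and $u,u'$ are $N(0,\nu)$. So for fixed $\alpha<1$, each summand of $\mathcal I(v)$ has exponential moment of order $\alpha$ at most $(1-\alpha)^{-1/2}+o(1)$.

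Fix $\kappa\in(0,1)$ and $t\in[0,1]$, and put $\chi_f=(|f-\lo|-\kappa)_+^2$. Once $\norm{f_*-\lo}_\infty\le\kappa$, we have
\begin{equation}\label{eq:chi}
0\le(f-f_*)^2-\chi_f\le4\kappa|f-f_*| .
\end{equation}
In particular $\E\chi_{\hat f}=O_P(r)$. Apply Lemma \ref{le:dev} given $\lo$, with $z_i=x_i$, $h_f=\pm t\chi_f$, $U=e^{\alpha\mathcal I}/C_m$, $\alpha=1-1/m$ and $\gamma=\sqrt V$. Using it first at $t=0$ to bound $(1-\alpha)\mathcal I$, we obtain, with probability tending to one,
\begin{equation}\label{eq:budget}
\mathcal I([\hat f])+tn|(\E_n-\E)\chi_{\hat f}|\le(1+3/m)V+Ct^2n\,\E\chi_{\hat f}.
\end{equation}

\emph{Step 5: the empirical norm.} From now on $v=[\hat f]$. Put $b_j=|g_j|-\rho_j|y_j|$ and $\mathcal E=\sum_jb_j^2+(\norm{g_\perp}_n-u)^2$. Completing squares gives $\Gamma(v)=\sum_j\rho_j^2|y_j|^2+u^2-\mathcal E$, so
\begin{equation}\label{eq:gap}
\Gamma^*-\Gamma(v)\approx\sum_jN_j(a_j-a_j^*)+2\nu I_\perp^*-u^2+\mathcal E .
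\end{equation}
Either $a_j^*=w$, or $a_j\le a_j^*<w$. In both cases
\[
a_j-a_j^*-w\log\frac{a_j}{a_j^*}\ge a_j-a_j^*-a_j^*\log\frac{a_j}{a_j^*}\ge\bigl(\sqrt{a_j}-\sqrt{a_j^*}\bigr)^2 .
\]
Also $\nu I_\perp^*=wI_\perp^*$ and $w\ge\nu$. Hence the right side of \eqref{eq:gap} is, up to a negligible term, at least
\[
\sum_jN_j\bigl(\sqrt{a_j}-\sqrt{a_j^*}\bigr)^2+\mathcal E+u'^2+2w\{V-\mathcal I(v)\}.
\]
The first three terms are nonnegative. The negative part of the fourth is negligible, by \eqref{eq:budget} with $t=0$. By \eqref{eq:gain}, all four terms are therefore negligible, and so is \eqref{eq:gap}.

Since $\sum_jN_ja_j^*\tau_j/\lambda_j=O(r)$ uniformly in $m$, the triangle inequality in a weighted Euclidean norm now gives
\begin{equation}\label{eq:weighted}
\sum_jN_ja_j\tau_j/\lambda_j\approx\sum_jN_ja_j^*\tau_j/\lambda_j .
\end{equation}
We have $|y_j-g_j|^2=(1-\rho_j^2)|y_j|^2+b_j^2$ and $y_j'(y_j-g_j)=(1-\rho_j^2)|y_j|^2-b_j\rho_j|y_j|$. Insert these identities into
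\[
|g-\theta|^2=|\zeta|^2+|y-g|^2-2\sum_j\frac\nu{\lambda_j}\,y_j'(y_j-g_j)-2u'\sqrt Q .
\]
The last term is negligible, because $Q=O_P(r)$ by \eqref{eq:weighted}. The terms involving $b_j$ are negligible by the Cauchy--Schwarz inequality, because $\sum_jN_j\rho_j^2\le2\mathcal I(v)=O_P(V)$. Likewise $u^2=O_P(r)$, so $\norm{g_\perp}_n^2\approx u^2$. Since $v-f_*=\tilde\Psi(g-\theta)+g_\perp-e$, we conclude that
\[
\norm{\hat f-f_*}_n^2\approx\sum_jN_j\nu+2\sum_jN_ja_j\frac{\tau_j}{\lambda_j}+\Bigl(u^2-\sum_jN_ja_j\Bigr).
\]
By \eqref{eq:gap}, the bracket is $\approx2\nu I_\perp^*-\sum_jN_ja_j^*$. Together with \eqref{eq:weighted}, this gives the formula for $R_n$ with its sum restricted to $\mathcal J$. Each omitted summand lies between $0$ and $CN_j\min(\tau_j,\nu)$, so their total is negligible. Thus $\norm{\hat f-f_*}_n^2=R_n+o_P(r)$.

\emph{Step 6: the population norm.} Step 5 showed that $\{V-\mathcal I(v)\}/n\approx0$. Dividing \eqref{eq:budget} by $tn$ and then letting $t\to0$ gives $(\E_n-\E)\chi_{\hat f}\approx0$.

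Finally, apply Lemma \ref{le:dev} given $f_*$, with $h_f=\pm\{(f-f_*)^2-\chi_f\}/\kappa$. By \eqref{eq:chi}, $|h_f|\le4|f-f_*|$. Hence the empirical and population means of $(\hat f-f_*)^2-\chi_{\hat f}$ differ by $\kappa\,O_P(r)$. As $\kappa$ is arbitrary, the two squared norms differ by $o_P(r)$. \qed

\subsection{Proofs of Theorems \ref{th:comp} and \ref{th:man}}

The proofs of Theorem \ref{th:main} and Corollary \ref{cor:ls} use smoothness and the design only through Condition (A) and the density of some $a'X$. In both theorems, $nV^{-2\beta/d_*}=o(V)$. For Condition (A) it is therefore enough to approximate $f_*$ uniformly on the support of $X$ within $O(V^{-\beta/d_*})$.

Under Assumption \ref{a:comp}, every $F_j$ lies in $[-1,1]$ and every $f_j$ is Lipschitz. Replace each $f_j$ by a network from Theorem \ref{th:nagler} of width $\delta H/2$ and depth $L/(4T)$, truncated to $[-1,1]$. Evaluate these networks in order, carrying earlier values forward. By induction on $j$, the error is $O(V^{-\beta/d_*})$.

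Under Assumption \ref{a:man}, cover $\mathcal M$ by finitely many cubes, in a neighborhood of each of which it is a smooth graph over $d_*$ coordinates. On its intersection with each cube, $f_*$ is a function of those coordinates with bounded derivatives up to order $\beta$. Approximate these functions in parallel by Theorem \ref{th:nagler}, and use threshold units to select the first cube containing $x$. The error on $\mathcal M$ is again $O(V^{-\beta/d_*})$.

By Fubini's theorem, for almost every $a$ the points at which $a$ is normal to $\mathcal M$ have zero volume. Near every other point, $a'x$ can serve as a local coordinate. So $a'X$ has a density. \qed

\section*{References}
{\small\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}

Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. \emph{IEEE Transactions on Information Theory}, 37, 1034--1054.

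Bartlett, P. L., Harvey, N., Liaw, C. and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{Journal of Machine Learning Research}, 20(63), 1--17.

Bartlett, P. L., Maiorov, V. and Meir, R. (1998). Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Computation}, 10, 2159--2173.

Brown, L. D., Low, M. G. and Zhao, L. H. (1997). Superefficiency in nonparametric function estimation. \emph{Annals of Statistics}, 25, 2607--2625.

Cover, T. M. and Thomas, J. A. (2006). \emph{Elements of Information Theory}, 2nd edition. Wiley.

Devroye, L. (1982). Bounds for the uniform deviation of empirical measures. \emph{Journal of Multivariate Analysis}, 12, 72--79.

Donoho, D. L. (2002). The Kolmogorov sampler. Technical report, Stanford University.

Erd\H{o}s, P. and R\'enyi, A. (1970). On a new law of large numbers. \emph{Journal d'Analyse Math\'ematique}, 23, 103--111.

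Farrell, M. H., Liang, T. and Misra, S. (2021). Deep neural networks for estimation and inference. \emph{Econometrica}, 89, 181--213.

Federer, H. (1969). \emph{Geometric Measure Theory}. Springer.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58, 13--30.

Kearns, M. and Saul, L. (1998). Large deviation methods for approximate probabilistic inference. \emph{Uncertainty in Artificial Intelligence}, 311--319.

Kohler, M. and Langer, S. (2021). On the rate of convergence of fully connected deep neural network regression estimates. \emph{Annals of Statistics}, 49, 2231--2249.

Liu, R., Boukai, B. and Shang, Z. (2022). Optimal nonparametric inference via deep neural network. \emph{Journal of Mathematical Analysis and Applications}, 505, 125561.

Milnor, J. (1964). On the Betti numbers of real varieties. \emph{Proceedings of the American Mathematical Society}, 15, 275--280.

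Nagler, T. (2026). Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693.

Ou, W. and B\"olcskei, H. (2024). Covering numbers for deep ReLU networks with applications to function approximation and nonparametric regression. arXiv:2410.06378.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. \emph{Annals of Statistics}, 48, 1875--1897.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Annals of Statistics}, 10, 1040--1053.

Tang, Z. (2025). New approximation results and optimal estimation for fully connected deep neural networks. arXiv:2512.09853.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12, 389--434.

van Erven, T., Gr\"unwald, P. D., Mehta, N. A., Reid, M. D. and Williamson, R. C. (2015). Fast rates in statistical and online learning. \emph{Journal of Machine Learning Research}, 16, 1793--1861.

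Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. \emph{Transactions of the American Mathematical Society}, 133, 167--178.

Weissman, T. and Ordentlich, E. (2005). The empirical distribution of rate-constrained source codes. \emph{IEEE Transactions on Information Theory}, 51, 3718--3733.

}
\end{document}
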